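# Nonholonomic Robot Parking by Feedback under Bearing Errors: A Sharp Ninety-Degree Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three decades, polar coordinates have allowed the unicycle to be parked by smooth memoryless feedback. Such feedback reads the bearing of the target, and we determine how wrong this reading may be when the range and the real-valued heading are exact. For every error bound below 90°, we construct a feedback, smooth in polar coordinates, under which the Cartesian pose obeys a class $\mathcal{KL}$ estimate with no residual term. The estimate holds from every initial position other than the target and for every measurable bearing error within the bound. Among feedbacks whose speed-to-range ratio and steering rate are periodic in the bearing and locally Lipschitz up to zero range, none tolerates 90°, and no real-analytic one tolerates any positive bound. The design uses a low steering gain, and no convergence rate is claimed.

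## I. Introduction

The unicycle admits no continuous static stabilizer [2], nor a discontinuous one when solutions are understood in Filippov's sense [3], [4]. The obstruction is tied to sensing: no static stabilizer of the unicycle is robust to small errors in the Cartesian state [5]. Polar-coordinate feedback, however, reads a range and a bearing, and the position error caused by a wrong bearing shrinks as the target is approached.

### A. Results preview

The designs of Todorovski, Kim, Astolfi, and Krstić [1] all rely on the bearing, or line-of-sight (LoS) angle, $\gamma$. We ask how large a persistent error in $\gamma$ a memoryless polar feedback can withstand while still parking exactly and stably in the Cartesian pose.

For a fully actuated point the answer is evident, since a step within 90° of the true direction reduces the distance. The unicycle is in a worse position. To remove a lateral offset with little turning, it must move to where the target is almost on its longitudinal axis. There, even a small bearing error hides the side on which the target lies. We show that, in the feedback class of Definition 1, the margin is nevertheless 90°.

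### B. Literature

*a) Designs in polar coordinates:* The controller of Aicardi et al. [6] is given a strict control Lyapunov function in [1], where it becomes one of a family of modular designs. The sequel [7] treats gain margins and unknown input coefficients. The approach has since reached cars [8] and surface vessels [9]. These results assume an exact bearing. The Cartesian estimates in [1], [8], [9] give boundedness and attractivity, but not Lyapunov stability.

*b) Discontinuous feedback:* Rifford and Trélat [10] obtain Lyapunov stability for Carathéodory solutions, under exact measurements, with feedback that is smooth off a repelling singular set. Malisoff, Rifford, and Sontag [11] allow observation errors that are small relative to a sampling period.

*c) Hybrid feedback:* A logic variable restores stability [12] and gives robustness to small measurement errors [13]. Ballaben [14] develops robust hybrid stabilizers that use relative measurements. Our design borrows the idea of hysteresis from this line of work, but it has no controller state.

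*d) Coarse sensing:* Yu, LaValle, and Liberzon [15] achieve rendezvous of Dubins vehicles with a coarsely quantized bearing. Their objective involves neither a terminal heading nor stability of a pose. We know of no earlier static feedback that stabilizes the pose under arbitrary bearing errors of a fixed positive size.

*e) Topological obstructions:* Our impossibility proofs use the homotopy along the flow of Krasnosel'skii and Zabreiko [16]. Related obstructions for attractors other than points appear in [17]. The count of zeros in Lemma 1 is modeled on a standard count in contact topology [18, Sec. 4.6].

| Error bound | Real-analytic | $C^\infty$ or locally Lipschitz |
|---|---|---|
| $0<\bar\varepsilon<\pi/2$ | impossible (Thm. 3) | possible (Thm. 1) |
| $\bar\varepsilon\ge\pi/2$ | impossible (Thm. 2) | impossible (Thm. 2) |

*Table I. Existence of a polar feedback that tolerates the bound $\bar\varepsilon$, in the sense of Definitions 1 and 2.*

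### C. Contributions and Organization

*a) Exact parking with a wrong bearing:* We insert offsets, scheduled on range and heading, into the velocity law $v\propto\rho\cos\gamma$ of [1] and into the steering law $\omega\propto\sin\gamma$. The resulting feedback can be designed for any bound below 90°. In particular, a bearing sensor with three sectors suffices.

*b) Sharpness:* In the class of Definition 1, the bound cannot be raised, and the infinitely many sign changes in our velocity law cannot be avoided.

*c) Organization:* Sec. II gives the model and Sec. III the preliminaries. The design is summarized in Sec. IV and analyzed in Sec. V. Sec. VI contains the impossibility results.

## II. Unicycle in Cartesian and Polar Representations

### A. Unicycle model

The vehicle is
$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \tag{1}$$
with $\theta\in\mathbb R$, as in [1]. Let $\rho=\sqrt{x^2+y^2}$, $\delta=\operatorname{atan2}(y,x)+\pi$, and $\gamma=\delta-\theta$. We take $\gamma$ in $S^1=\mathbb R/2\pi\mathbb Z$, which is what a sensor reports. With $u=v/\rho$,
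$$\dot\rho=-u\rho\cos\gamma,\qquad \dot\gamma=u\sin\gamma-\omega,\qquad \dot\theta=\omega. \tag{2}$$
These equations make sense for all $p=(\rho,\gamma,\theta)$ in $\mathcal M=[0,\infty)\times S^1\times\mathbb R$. We write $|p|=\rho+|\theta|$, which is a norm of the Cartesian pose.

The longitudinal and lateral offsets $\xi=-\rho\cos\gamma$ and $\eta=\rho\sin\gamma$ satisfy $\dot\eta=\xi\omega$. Hence, for any smooth function $P(\eta,\theta)$,
$$\dot P=P'\omega,\qquad P':=\xi\,\partial_\eta P+\partial_\theta P. \tag{3}$$

### B. Feedback class and stability

**Definition 1.** A *polar feedback* is a locally Lipschitz map $(u,\omega):\mathcal M\to\mathbb R^2$. Under a bearing error $\varepsilon(t)$ it is evaluated at $(\rho,\hat\gamma,\theta)$, where $\hat\gamma=\gamma+\varepsilon(t)$.

**Definition 2.** A polar feedback *tolerates* $\bar\varepsilon\ge0$ if there is $\beta\in\mathcal{KL}$ such that
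$$|p(t)|\le\beta(|p(0)|,t),\qquad t\ge0, \tag{4}$$
for every initial state with $\rho(0)>0$ and every measurable error with $|\varepsilon(t)|\le\bar\varepsilon$.

Such solutions are unique and keep $\rho>0$. By continuous dependence, (4) extends to the solutions of (2) on the boundary $\rho=0$.

A vehicle physically at the target has no bearing and is turned in place, as in [1]. Estimate (4) says nothing about Filippov solutions of (1) that start there, so it does not conflict with [2]–[4].

## III. Preliminaries of the Feedback Design

### A. Effect of a constant bias

The Genova controller [1], [6], fed with $\hat\gamma$ and $\hat\delta=\hat\gamma+\theta$, is
$$u=k_1\cos\hat\gamma,\qquad \omega=\tfrac{k_1}{2}\sin2\hat\gamma+k_2\hat\gamma+k_3\operatorname{sinc}(2\hat\gamma)\,\hat\delta .$$
For a constant error with $0<|\varepsilon|<\pi/2$, it has solutions with
$$\gamma\equiv0,\qquad \theta\equiv-\varepsilon\Big(1+\frac{k_1}{k_3}+\frac{k_2}{k_3\operatorname{sinc}(2\varepsilon)}\Big).$$
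With unit gains, a bias of 1° thus leaves the vehicle parked about 3° off.

### B. Which way a stabilizer must steer

**Lemma 1.** *Suppose a polar feedback satisfies (4) with $\varepsilon\equiv0$. Then $\omega\ne0$ on each of the four half-lines*
$$\{\rho=0,\ \gamma=\gamma_0,\ \pm\theta>0\},\qquad \gamma_0\in\{0,\pi\}.$$
*Exactly two of them are* outward, *meaning that $\theta\omega>0$ on them.*

*Proof.* Extend $u$ and $\omega$ evenly to $\rho<0$. Then (4) holds with $|p|=|\rho|+|\theta|$, so no point with $|p|>0$ is stationary or periodic. A zero of $\omega$ on one of the half-lines would be stationary, which proves the first claim.

On the torus $\mathbb T=\{\rho^2+\theta^2=1\}$, consider
$$F=(\dot\rho,\dot\gamma+\dot\theta,\dot\theta)=(-u\rho\cos\gamma,\ u\sin\gamma,\ \omega).$$
Let $F_t(p)$ be the average of $F$ over $[0,t]$ along the solution from $p$, with $F_0=F$. It never vanishes, because the solution never returns to $p$. For large $t$, (4) shows that its first and third components have no common zero on $\mathbb T$. Then $F_t/\|F_t\|$ omits $(0,1,0)$, so $F/\|F\|:\mathbb T\to S^2$ has degree zero.

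The field $N=(\sin\gamma,\rho\cos\gamma,0)$ is orthogonal to $F$. It is therefore a section of the pullback of $TS^2$ by $F/\|F\|$. The indices of its zeros add up to the Euler number of this bundle [19, Sec. 11], which is twice the degree and hence zero.

The zeros of $N$ are the four points where the half-lines meet $\mathbb T$. At each of them the fiber is the plane of the first two coordinates, oriented by $\operatorname{sgn}\omega$. Write $(\rho,\theta)=(\sin\tau,\cos\tau)$. The Jacobian determinant of $(\sin\gamma,\sin\tau\cos\gamma)$ with respect to $(\gamma,\tau)$ equals $\theta$ at these points. The four indices are thus $\operatorname{sgn}(\theta\omega)$, and two of them are positive. ∎

## IV. Summary of the Feedback Design

### A. The Scheduled-Offset (ScOff) controller

The controller, pronounced "scoff", is
$$\boxed{\;v=\lambda\,\rho\cos(\hat\gamma+\phi),\qquad \omega=\lambda\,\kappa\sin(\hat\gamma+\chi)\;} \tag{5}$$
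where $\phi,\chi,\kappa,\lambda$ are smooth functions of $(\rho,\theta)\ne(0,0)$. The gains $\kappa,\lambda$ are positive and even in $\theta$, and the offsets $\phi,\chi$ are odd in $\theta$. The closed loop is then invariant under the *reflection* $(\gamma,\theta,\varepsilon)\mapsto(-\gamma,-\theta,-\varepsilon)$.

*a) Constants:* Given $\bar\varepsilon\in[0,\pi/2)$, set
$$\nu=\frac{\pi/2-\bar\varepsilon}{4},\qquad \sigma=\sin\nu,\qquad k=\cot\frac\nu2,\qquad S=\frac{4\pi}{\sigma},$$
$$R(\theta)=|\theta|\,e^{S+k|\theta|},\qquad s=\ln\frac{\rho}{R(\theta)}\in[-\infty,\infty].$$
Fix a smooth nonincreasing function $h$ with $h=1$ on $[-\infty,0]$, $h=0$ on $[S,\infty]$, and $|h'|\le2/S$.

*b) Cells:* Divide the heading axis $(0,\infty)$ into a locally finite family of consecutive compact intervals, called *cells*. In the interior of each cell choose three disjoint compact intervals of positive length. In increasing order, they are the *ejection interval* $I_e$, the *holding interval* $I_h$, and the *gap* $I_g$. Choose smooth $H,E:(0,\infty)\to[0,1]$ such that, in each cell:

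- $H=1$ near the convex hull of $I_e\cup I_h$, and $H=0$ on $I_g$;
- $E=1$ on $I_e$, and $E=0$ near the convex hull of $I_h\cup I_g$.

*c) Offsets:* For $\theta>0$, let
$$\chi=\frac\pi2h(s),\qquad \phi=\nu h(s)+(\pi-2\nu)H(\theta)\big[h(s+S)-(1-E(\theta))\,h(s+2S)\big]. \tag{6}$$
Both vanish near $\{\theta=0,\rho>0\}$ and are independent of $\rho$ near $\{\rho=0,\theta>0\}$. Their odd extensions are therefore smooth.

Call a point *attracting* if $|\phi|\le\nu$ and *repelling* if $|\phi|=\pi-\nu$. Formula (6) gives the following properties.

- **(P1)** Everywhere, $|\chi-\phi|\le\pi/2-\nu$ and $|\rho\,\partial_\rho\phi|\le\sigma/2$.
- **(P2)** If $\theta>0$ and $s\le0$, then $\chi=\pi/2$ and $\nu\le\phi\le\pi-\nu$.
- **(P3)** Points with $s\ge0$ are attracting. For $\theta>0$, so are points with $H=0$, and points with $E=0$ and $s\le-2S$.
- **(P4)** For $\theta>0$, points with $H=1$ and $s=-S$ are repelling. So are points with $H=E=1$ and $s\le-S$.

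### B. How the controller parks

The following picture guides the proof. For small $\kappa$, the vehicle moves quickly along its own axis and turns slowly. On average it turns in the direction given by the sign of $\sin\alpha$, where
$$\alpha=\gamma+\phi,$$
and no admissible error can reverse this drift. The sign acts as a hysteresis switch stored in the vehicle's position.

While $\theta>0$ increases, each holding interval is preceded by an ejection. The vehicle therefore turns far from the target, which removes $\eta$ through $\dot\eta=\xi\omega$. Once $\eta$ has changed sign, the drift reverses, at the latest in the next gap. While $\theta$ decreases, each holding interval is preceded by a gap. The vehicle then turns close to the target, and $\eta$ stays small.

## V. The ScOff Controller Below Ninety Degrees

**Theorem 1 (ScOff).** *For every $\bar\varepsilon\in[0,\pi/2)$, the cells and the gains can be chosen so that (5), (6), with $u=\omega=0$ on $|p|=0$, is a $C^\infty$ polar feedback that tolerates $\bar\varepsilon$ and satisfies $|v|\le1$ and $|\omega|\le1$.*

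We first show that the controller halves $|p|$ at a given scale and then combine all scales. The factor $\lambda$ only changes the time parametrization, so we take $\lambda=1$ until Sec. V-D.

### A. One scale

Fix $b>0$. Define $\theta_->0$ by $\theta_-+R(\theta_-)=b/4$, and set
$$A=2e^{3kb}R(3b),\qquad \Theta=4b+2\sqrt A,\qquad \theta_+=2\Theta,$$
$$B=\theta_++R(\theta_+)+2kAe^{k\theta_+},\qquad \eta_*=\frac{R(\theta_-)}{k\,e^{2S}},\qquad d=\frac{\eta_*\,e^{-k\theta_+}}{6B+4}.$$
These numbers do not depend on the cells. They satisfy
$$d<\theta_-<b/4,\qquad \eta_*<A,\qquad A\ge6b,\qquad \Theta d<A/4. \tag{7}$$
Moreover, $B$ increases with $b$ and tends to zero with $b$. Let
$$J=[\theta_-,\theta_+],\qquad K=\{b/2\le|p|\le B\},\qquad \tilde K=\{b/4\le|p|\le2B\}.$$

The cells are *fine for $b$* if every cell meeting $J$ has length at most $d$, and the holding intervals cover $J$ except for a set of measure at most $d$.

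The phrase *for small gain* means that $\|\kappa\|_{C^1(\tilde K)}$ is below a threshold. The threshold may depend on $b$ and on the offsets, but not on the solution or on the error signal. An *arc* is a piece of a solution that lies in $K$, has $\rho>0$, and is generated by an error with $|\varepsilon|\le\bar\varepsilon$. Differential inequalities are understood almost everywhere.

**Proposition 1.** *If the cells are fine for $b$, then for small gain there is $T$, depending on the gain, with the following property. For every admissible error, every solution with $\rho(0)>0$ and $|p(0)|\le b$ reaches $\{|p|\le b/2\}$ within time $T$, and satisfies $|p|<B$ until then.*

### B. The core and its four modes

The set $\{s\le0\}$ consists of an *upper tube*, where $\theta>0$, and a *lower tube*. The *wedge* is $\{|\sin\gamma|\ge\sin2\nu\}$. The *core* is the union of the tubes and the wedge. Since $k\ge1/\sin2\nu$,
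$$\rho\le k|\eta|\ \text{ in the wedge},\qquad \rho\le\max\{R(\theta),k|\eta|\}\ \text{ in the core}. \tag{8}$$
Points of $K$ that lie in a tube have $|\theta|>\theta_-$.

Suppose $|\sin\gamma|\le\sin2\nu$, and let $\varsigma=\operatorname{sgn}\cos\gamma$. Then $\hat\gamma$ is within $\pi/2-2\nu$ of $0$ if $\varsigma=1$, and of $\pi$ if $\varsigma=-1$. For every admissible error, it follows that
$$\begin{aligned}&\varsigma u\ge\sigma&&\text{at attracting points},\\ &\varsigma u\le-\sigma&&\text{at repelling points},\\ &\varsigma\omega>0&&\text{in the upper tube}.\end{aligned} \tag{9}$$

**Lemma 2.** *For small gain, the following hold.*

1. *An arc of attracting points cannot leave the wedge.*
2. *On an arc outside the core, $\rho$ decreases, and the duration has a bound independent of the gain.*
3. *An arc that starts in the core stays in the core.*

*Proof.* At attracting points with $\sigma\le|\sin\gamma|\le\sin2\nu$, (2) and (9) give
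$$\tfrac{d}{dt}|\sin\gamma|\ge|\cos\gamma|\,(\sigma^2-\kappa)>0,$$
which proves 1).

Points of $K$ outside the core are attracting and have $\rho\ge R(\theta_-)$. There $\dot\rho\le-\sigma\rho\cos2\nu$, which proves 2).

Since $R$ is locally Lipschitz, $\rho-R(\theta)$ also strictly decreases at those points for small gain. An excursion out of the core would begin where $\rho=R(\theta)$ or where $|\sin\gamma|=\sin2\nu$. The first case is excluded by this decrease and the second by 1). ∎

Let $K^+$ be the part of the core that lies in $K\cap\{\theta\ge-\theta_-\}$. It is compact and does not meet the lower tube. The *mode* of a point of $K^+$ is the pair of signs of $(\sin\gamma,\sin\alpha)$. A zero is counted with either sign.

**Lemma 3.** *The modes $(+,-)$ and $(-,+)$ occur only in the upper tube. For small gain, an arc in $K^+$ can change its mode only as follows:*
$$(+,-)\to(+,+)\to(-,+)\to(-,-),\qquad (+,-)\to(-,-).$$

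*Proof.* A point of $K^+$ outside the upper tube is an attracting point of the wedge. There $\sin\gamma$ and $\sin\alpha$ are nonzero and have the same sign.

In the upper tube they cannot vanish together, by (P2). Where $\sin\gamma=0$, (9) gives $\frac{d}{dt}\sin\gamma=-\omega\cos\gamma<0$.

Where $\sin\alpha=0$, we have $u=\cos\alpha\cos\varepsilon$, and so
$$\tfrac{d}{dt}\sin\alpha=\cos\varepsilon\,(\sin\gamma-\rho\,\partial_\rho\phi\cos\gamma)+\omega\,(\partial_\theta\phi-1)\cos\alpha .$$
Here $|\sin\gamma|=|\sin\phi|\ge\sigma$. By (P1), for small gain the right side has the sign of $\sin\gamma$.

Both sign conditions are strict and uniform in the error, so they also hold nearby. Thus $\sin\gamma$ can only turn negative, and $\sin\alpha$ can only take on the sign of $\sin\gamma$. ∎

In the upper tube, $\sin\alpha\ge0$ means $\gamma\in[-\phi,\pi-\phi]$. Consequently, throughout $K^+$,
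$$\sin\alpha\ge0\ \Rightarrow\ \gamma\in[-\pi+\nu,\pi-\nu],\qquad \sin\alpha\le0\ \Rightarrow\ \gamma\in[\nu,2\pi-\nu]. \tag{10}$$

Two further estimates are proved in the Appendix. Lemma A1 says that the heading drifts in the direction of $\sin\alpha$. Lemma A2 says that certain passages occur with almost no change of heading.

### C. Proof of Proposition 1

Only finitely many cells meet $J$. Choose $a\in(0,d]$ such that, in each of them:

- $I_e$ and $I_g$ are longer than $a$;
- $H=1$ within distance $a$ of the convex hull of $I_e\cup I_h$;
- $E=0$ within distance $a$ of the convex hull of $I_h\cup I_g$.

Choose a smooth $g:\mathbb R\to[0,1]$ that vanishes outside the holding intervals and satisfies $\int_J(1-g)\,d\theta\le2d$.

We use Lemmas A1 and A2 with this $a$. Lemma A1 is applied to finitely many functions $P$, none of which depends on the solution. With $P=\theta$ it gives, for arcs in $K^+$ and $t_1\le t_2$,
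$$\begin{aligned}&\theta(t_2)\ge\theta(t_1)-a&&\text{if }\sin\alpha\ge0\text{ on }[t_1,t_2],\\ &\theta(t_2)\le\theta(t_1)+a&&\text{if }\sin\alpha\le0\text{ on }[t_1,t_2].\end{aligned} \tag{11}$$

Follow a solution with $b/2<|p(0)|\le b$ until it first leaves $\{b/2<|p|<B\}$. All statements below refer to this period.

**Step 1: in mode $(-,+)$, the heading cannot cross a gap of a cell meeting $J$.** In this mode the point lies in the upper tube and $\gamma\in[-\phi,0]$. In a gap it is therefore attracting, with $\gamma\in[-\nu,0]$, and Lemma A2 excludes a crossing. Every subinterval of $J$ of length $2d$ contains a cell. Hence, if this mode begins at a heading of at most $\Theta$, the heading rises by at most $2d$ during it.

**Step 2: reduction to mode $(+,+)$.** By Lemma 2, for small gain the solution enters the core in bounded time, with $\rho\le b$ and $|\theta|\le2b$ up to that time. It then stays in the core. By reflection we may assume $\theta\ge0$ at entry.

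Follow the solution until its mode is $(+,+)$ or $\theta=0$. By Lemma 3, (11), and Step 1,
$$0\le\theta\le2b+2a+2d\le3b .$$
At entry, $|\eta|\le R(3b)$. Whenever $|\eta|>R(3b)$, the point lies outside the tube, so it is in the wedge and in mode $(-,-)$. There $P=-e^{k\theta}\eta$ satisfies $P'=e^{k\theta}(k|\eta|-\xi)\ge0$ by (8). Lemma A1 gives
$$|\eta|\le e^{3kb}R(3b)+a\le A.$$

If $\theta=0$ is reached in mode $(-,-)$, reflect the solution. In every case we may continue from a point in mode $(+,+)$ with $0\le\theta\le3b$ and $0\le\eta\le A$.

**Step 3: the lateral offset is removed.** In mode $(+,+)$, (11) gives $\theta\ge-a$, so the solution remains in $K^+$. By (10), $\gamma\in[0,\pi-\nu]$. Hence $1-\cos\gamma\le k\sin\gamma$, that is,
$$k\eta-\xi\ge\rho. \tag{12}$$
We claim that
$$\rho(t)\ge\theta(t)\,e^{k\theta(t)}\quad\text{whenever }\theta(t)\in[4b,\Theta]\text{ lies in a holding interval}. \tag{13}$$

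The cell containing $\theta(t)$ lies above $3b$, so its ejection interval has been crossed in the present mode. Let $t_1<t$ be the last time at which $\theta=\min I_e$. On $[t_1,t]$ we have $\min I_e\le\theta\le\theta(t)+a$ by (11), and hence $H=1$.

At a repelling point, mode $(+,+)$ forces $\gamma\in[0,\nu]$. By (P4) and Lemma A2, the solution cannot cross $I_e$ with $s\le-S$ throughout. Thus $s>-S$ at some time in $[t_1,t]$.

On the surface $s=-S$ with $H=1$, the points are repelling, and (9) gives
$$\dot s=-u\cos\gamma-(k+1/\theta)\,\omega\ge\sigma\cos\nu-(k+1/\theta_-)\,\kappa>0$$
for small gain. This surface cannot be crossed downward, so $s(t)\ge-S$. That is (13).

By (7) and the choice of $\Theta$,
$$\int_{4b}^{\Theta}\theta\,g(\theta)\,d\theta\ge2A-2\Theta d>\tfrac32A .$$
We can therefore choose a smooth nondecreasing $G$ with $G(0)=0$ and $G(\Theta)\ge\frac32A$, whose derivative is at most $\theta g(\theta)$ on $[4b,\Theta]$ and vanishes elsewhere. For $P=-e^{-k\theta}\eta-G(\theta)$, (12) and (13) give
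$$P'\ge e^{-k\theta}\rho-\frac{dG}{d\theta}\ge0 .$$
Lemma A1 yields
$$e^{-k\theta}\eta+G(\theta)\le A+a<\tfrac32A .$$
Since $\eta\ge0$, we obtain $\theta<\Theta$ and $\eta\le2Ae^{k\Theta}$ throughout this mode. By Lemma 3, the mode can end only by a passage to $(-,+)$ at $\eta=0$.

**Step 4: the overshoot is small.** During mode $(-,+)$, the heading rises by at most $2d$, by Step 1. The function $P=\eta+B\theta$ has $P'=\xi+B\ge0$. Lemma A1 gives
$$|\eta|\le2Bd+a.$$
The next mode is $(-,-)$. It begins at a heading $\theta_1\in(\theta_-,\Theta+2d]$.

**Step 5: the offset stays small on the way back.** Follow mode $(-,-)$ for as long as $|\eta|\le\eta_*$. The heading cannot reach $\theta_-$, because (8) would then give $|p|\le b/4$. With (11), this shows $\theta_-<\theta\le\theta_+$. The solution therefore stays in $K^+$, and by Lemma 3 its mode does not change.

We claim that
$$p(t)\text{ is in the wedge whenever }\theta(t)\le\theta_1-d\text{ lies in a holding interval}. \tag{14}$$

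The gap of the cell containing $\theta(t)$ has been crossed downward in the present mode. Let $t_1<t$ be the last time at which $\theta=\max I_g$. On $[t_1,t]$ we have $\theta(t)-a\le\theta\le\max I_g$ by (11), and hence $E=0$.

In the gap, core points outside the wedge are attracting points of the upper tube. By Lemma A2, the solution meets the wedge while it crosses the gap. At each of its wedge points,
$$\rho\le k\eta_*<e^{-2S}R(\theta),$$
so $s<-2S$. By (P3), the solution consists of attracting points near any such time in $[t_1,t]$. By Lemma 2 it cannot leave the wedge before time $t$. This proves (14).

Apply Lemma A1 first to $P=-\eta+B\theta$. It gives $|\eta|\le3Bd+2a$ at all times with $\theta\ge\theta_1-d$.

On each stretch with $\theta\le\theta_1-d$, apply the lemma to
$$P=-e^{k\theta}\eta+Be^{k\theta_+}\int_{\theta_-}^{\theta}(1-g),\qquad P'=e^{k\theta}(k|\eta|-\xi)+Be^{k\theta_+}(1-g).$$
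Where $g>0$, we have $P'\ge0$ by (14) and (8). Where $g=0$, we have $P'\ge0$ because $\xi\le B$. Therefore
$$|\eta|\le e^{k\theta_+}(3Bd+2a)+2Bd\,e^{k\theta_+}+a\le(5B+3)\,d\,e^{k\theta_+}<\eta_* .$$
Thus $|\eta|$ never reaches $\eta_*$, and this step lasts until the end of the period.

**Conclusion.** After entering the core, the solution passes through a bounded number of modes. Each has bounded duration by Lemma A1, so the period ends within a uniform time $T$.

Before entry, $|p|\le3b<B$. After entry, $|\theta|\le\theta_+$ and $|\eta|\le2Ae^{k\theta_+}$, so (8) gives $|p|<B$. The period must therefore end at $|p|=b/2$. ∎

### D. Proof of Theorem 1

Use the scales $b=2^n$, $n\in\mathbb Z$, and index the objects of Sec. V-A by $n$. The intervals $J_n$ form a locally finite family in $(0,\infty)$. The sets $\tilde K_n$ form a locally finite family in $\{|p|>0\}$.

*Cells.* Each compact part of $(0,\infty)$ is subject to finitely many fineness requirements. We meet all of them by taking the cells short enough and letting $I_h$ fill a large enough fraction of each cell. This fixes the offsets, and hence the gain thresholds $\bar\kappa_n$ of Proposition 1.

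*Gains.* Let $(\psi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\{(\rho,\theta)\ne(0,0)\}$, with compact supports and even in $\theta$. Set $\kappa=\sum_i c_i\psi_i$. Choose $c_i>0$ so that
$$c_i\|\psi_i\|_{C^1}<2^{-i}\bar\kappa_n$$
for each of the finitely many $n$ for which $\tilde K_n$ meets the support of $\psi_i$. Proposition 1 then holds at every scale.

Next set $\lambda=\sum_i\tilde c_i\psi_i$. Choose $\tilde c_i>0$ so that the contribution of the $i$th term to $(u,v,\omega)$ has $C^i(\mathcal M)$ norm at most $2^{-i}$. The resulting series converges with all its derivatives. Hence $(u,\omega)$ is $C^\infty$ on $\mathcal M$, it vanishes on $|p|=0$, and $|v|,|\omega|\le1$.

On each $K_n$, the factor $\lambda$ lies between two positive constants. A change of time maps admissible errors to admissible errors, so Proposition 1 remains valid with new times $T_n$.

*Estimate.* Let $|p(0)|\le2^n$. Applying Proposition 1 at the scales $n,n-1,\dots$ gives $|p(t)|\le B_n$ for all $t\ge0$. For every $m<n$, it also gives
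$$|p(t)|\le B_m\qquad\text{for all } t\ge T_n+\dots+T_{m+1}.$$
Since $B_m\to0$ as $m\to-\infty$, we have stability, boundedness, and global attractivity, each uniform in the error and on bounded sets of initial states. These properties are equivalent to an estimate of the form (4) [20, Prop. 2.5]. ∎

### E. Quantized bearings and other sensor errors

**Corollary 1 (three sectors suffice).** *Take the controller of Theorem 1 for $\bar\varepsilon=\pi/3$, and let $\hat\gamma$ be the point of $\{0,\pm2\pi/3\}$ nearest to $\gamma$. Every Krasovskii solution with $\rho(0)>0$ satisfies $|p(t)|\le\beta(|p(0)|,t/2)$.*

*Proof.* Along such a solution, the inputs are convex combinations of values of (5) with $|\varepsilon|\le\pi/3$. The law (5) is linear in $(\cos\hat\gamma,\sin\hat\gamma)$. A convex combination of unit vectors within $\pi/3$ of a given direction is $r$ times another such vector, with $r\in[1/2,1]$. The solution is thus one generated by an admissible error, slowed by a factor of at most two. ∎

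A constant error in $\theta$ cannot be distinguished from a rotated target, so exact parking is then impossible. Small errors of this kind still permit approximate parking.

**Corollary 2.** *Let the controller of Theorem 1 receive the range $(1+\varepsilon_1(t))\rho$ and the heading $\theta+\varepsilon_2(t)$, in addition to a bearing error bounded by $\bar\varepsilon$. For any $r,r_0>0$ there is $\mu>0$ such that, if $|\varepsilon_1|,|\varepsilon_2|\le\mu$, $\rho(0)>0$, and $|p(0)|\le r_0$, then*
$$|p(t)|\le\beta(|p(0)|,t)+r,\qquad t\ge0 .$$

*Proof.* Choose $0<r_1\le\min\{r,r_0\}$ with $\beta(r_1,0)\le r/2$, and $T>0$ with $\beta(r_0,T)\le r_1/2$. On compact subsets of $\mathcal M$, the new errors perturb the right side of (2) by $O(\mu)$.

By Gronwall's inequality, for small $\mu$ a perturbed solution from $\{|p|\le r_0\}$ stays within $r_1/2$ of the unperturbed one with the same bearing error on $[0,T]$. This gives the claim on $[0,T]$, together with $|p(T)|\le r_1$. Repeating the argument on successive intervals of length $T$ gives $|p|\le r/2+r_1/2\le r$ afterward. ∎

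## VI. Limits of Memoryless Polar Feedback

### A. Ninety degrees cannot be tolerated

**Theorem 2.** *No polar feedback tolerates $\bar\varepsilon=\pi/2$. This remains true if only constant errors are admitted in Definition 2.*

*Proof.* Suppose (4) holds for all constant errors in $[-\pi/2,\pi/2]$. Every $\hat\gamma\in S^1$ equals $\gamma_0+\varepsilon$ for some $\gamma_0\in\{0,\pi\}$ and some such error.

If $\omega(0,\hat\gamma,\theta)=0$ with $\theta\ne0$, then $(0,\gamma_0,\theta)$ is an equilibrium of (2) under that error. This contradicts (4) on the boundary. Hence $\omega$ has a constant sign on each of the two half-cylinders $\{\rho=0,\ \pm\theta>0\}$.

By Lemma 1, one half-cylinder contains an outward half-line, so $\theta\omega>0$ on all of it. Solutions on that half-cylinder have increasing $|\theta|$, which again contradicts (4). ∎

### B. Infinitely many cells are needed

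**Theorem 3.** *Suppose a polar feedback tolerates some $\bar\varepsilon>0$. Along each of its two outward half-lines, $u$ takes both signs arbitrarily close to $\theta=0$. In particular, $u$ is not real-analytic on $\mathcal M$.*

*Proof.* After reflecting the feedback if necessary, the half-line is $\{\rho=0,\gamma=\gamma_0,\theta>0\}$. Put
$$q(\theta)=\cos\gamma_0\,\frac{u(0,\gamma_0,\theta)}{\omega(0,\gamma_0,\theta)},\qquad z=\gamma-\gamma_0 .$$
While $|z|\le\bar\varepsilon$, the error $\varepsilon=-z$ is admissible and freezes the reading at $\hat\gamma=\gamma_0$. On $\rho=0$ the heading then increases, and
$$\frac{dz}{d\theta}=q(\theta)\sin z-1. \tag{15}$$

Suppose that $q\le0$ on $(0,c]$ or that $q\ge0$ on $(0,c]$, where $0<c\le\min\{\bar\varepsilon,1\}$. Let $\theta_0\in(0,c)$. In the first case, solve (15) forward from $z(\theta_0)=0$. In the second, solve it backward from $z(c)=0$.

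In the direction of integration, the term $q\sin z$ does not increase $|z|$. Hence $|z|\le c$ on $[\theta_0,c]$. We obtain a boundary solution, with an admissible error, that goes from $|p|=\theta_0$ to $|p|=c$. Then $\beta(\theta_0,0)\ge c$ for arbitrarily small $\theta_0$, which is impossible.

Finally, a real-analytic function of $\theta$ cannot change sign infinitely often near $\theta=0$. ∎

For the ScOff controller, the outward half-lines are those with $\gamma_0=0$. Along them $u=\lambda\cos\phi$, which is negative in every ejection interval and positive in every gap.

## VII. Conclusion

With exact range and heading, a polar feedback in the sense of Definition 1 can park the unicycle exactly and stably under all bearing errors of a given size if and only if that size is below 90°. For any positive size, its velocity law must change sign infinitely often near the target pose.

The construction establishes what is achievable and is not tuned for performance: its gains are specified only as sufficiently small, and its maneuvers can involve many reversals. The best convergence rate and the least path length compatible with a given bearing error remain open.

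## Appendix

The notation is that of Sec. V, with $\lambda=1$. The first lemma uses the corrector technique of averaging theory.

**Lemma A1.** *Let $P(\eta,\theta)$ be smooth and let $a>0$. For small gain, the following hold for every arc in $K^+$, defined on $[t_1,t_2]$, along which $P'\ge0$.*

1. *If $\sin\alpha\ge0$ along the arc, then $P(t_2)\ge P(t_1)-a$.*
2. *If $\sin\alpha\le0$ along the arc, then $P(t_2)\le P(t_1)+a$.*

*Moreover, the arcs in $K^+$ on which $\sin\alpha$ does not change sign have durations bounded by a constant that depends on the gain.*

*Proof.* Write $\omega=\kappa w$, so that
$$u=\cos(\alpha+\varepsilon),\qquad w=\cos(\chi-\phi)\sin(\alpha+\varepsilon)+\sin(\chi-\phi)\,u .$$
Let $Z=K^+\cap\{\sin\alpha\ge0\}$. At a point of $Z$, take $\alpha\in[0,\pi]$ and choose $\bar\alpha\in[\nu,\pi-\nu]$ with $|\alpha-\bar\alpha|\le\nu$. The number $m=\cos(\chi-\phi)\cot\bar\alpha-\sin(\chi-\phi)$ satisfies
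$$w+mu=\frac{\cos(\chi-\phi)\cos(\alpha+\varepsilon-\bar\alpha)}{\sin\bar\alpha}>0\qquad\text{for all }|\varepsilon|\le\bar\varepsilon,$$
by (P1) and $\bar\varepsilon+\nu<\pi/2$.

The points of $Z$ with $\sin\gamma=0$ lie in the upper tube and have $\gamma=0$. There $w=\cos\varepsilon$, so the inequality also holds with $m=0$.

The inequality is open in the point and convex in $m$. A partition of unity therefore gives a constant $c>0$ and a smooth function $m$, with compact support in $\tilde K\cap\{\sin\gamma\ne0\}$, such that
$$w+mu\ge c\quad\text{on }Z,\quad\text{for all }|\varepsilon|\le\bar\varepsilon. \tag{16}$$
Neither $m$ nor $c$ depends on $\kappa$.

Let $a_1=a/(4B)$ and $Q=P+a_1\theta$, so that $Q'\ge a_1$ along the arc. For $|\gamma|<\pi$, define
$$C=\int_0^\gamma(\kappa\,m\,Q')\Big(\frac{\eta}{\sin z},\,z,\,\theta\Big)\frac{dz}{\sin z}.$$
The integrand vanishes when $|\sin z|$ is small. Hence $C$ is smooth, and by (10) it is defined near $Z$. From $\dot\eta=\xi\omega$ and (2),
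$$\dot C=\kappa\,m\,Q'u+\omega D,\qquad |C|+|D|\le c_0\|\kappa\|_{C^1(\tilde K)}\ \text{ on }Z.$$
Here $D=(\xi\,\partial_\eta+\partial_\theta-\partial_\gamma)C$, with $C$ regarded as a function of $(\eta,\gamma,\theta)$, and $c_0$ is independent of $\kappa$.

By (3) and (16), for small gain,
$$\tfrac{d}{dt}(Q+C)=\kappa\big[Q'(w+mu)+wD\big]\ge\tfrac12\,c\,a_1\kappa . \tag{17}$$
It follows that
$$P(t_2)-P(t_1)\ge-2a_1B-2\max_Z|C|\ge-a .$$
This proves 1). With $P=0$, (17) bounds the duration, since $Q+C$ is bounded on $Z$ and $\kappa$ has a positive minimum there.

Now let $\sin\alpha\le0$. Replacing $\alpha$ by $\alpha-\pi$ changes the signs of both $u$ and $w$. At the points with $\sin\gamma=0$ we have $\gamma=\pi$ and $w=-\cos\varepsilon$. The same construction therefore gives $w+mu\le-c$. Define $C$ for $\gamma\in(0,2\pi)$ by integrating from $\pi$. Then $\frac{d}{dt}(Q+C)\le-\frac12c\,a_1\kappa$, and the remaining claims follow in the same way. ∎

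**Lemma A2.** *Let $a>0$. Consider an arc in the upper tube with $|\sin\gamma|\le\sin2\nu$. Suppose it consists either of repelling points with $\sin\gamma\ge0$ or of attracting points with $\sin\gamma\le0$. For small gain, $\theta$ changes by at most $a$ along the arc.*

*Proof.* The angle $\gamma$ stays in one interval of length $2\nu$ with an endpoint at $0$ or $\pi$. By (9), both $\varsigma u\sin\gamma$ and $-\varsigma\omega$ are nonpositive. Hence $\gamma$ is monotone and
$$|\dot\gamma|\ge\sigma|\sin\gamma|+|\omega|.$$
With $\kappa_0=\max_K\kappa$, the change of heading is at most
$$\int_0^{2\nu}\frac{\kappa_0\,dz}{\kappa_0+\sigma\sin z},$$
which tends to zero with $\kappa_0$. ∎

## References

[1] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Nonholonomic robot parking by feedback—Part I: Modular strict CLF designs," arXiv:2511.15119, 2025.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

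[3] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.*, vol. 32, pp. 1597–1604, 1994.

[4] J.-M. Coron and L. Rosier, "A relation between continuous time-varying and discontinuous feedback stabilization," *J. Math. Syst. Estim. Control*, vol. 4, pp. 67–84, 1994.

[5] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, pp. 813–840, 1999.

[6] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robot. Autom. Mag.*, vol. 2, no. 1, pp. 27–35, 1995.

[7] K. H. Kim, V. Todorovski, and M. Krstić, "Nonholonomic robot parking by feedback—Part II," arXiv:2511.15219, 2025.

[8] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates," arXiv:2607.26442, 2026.

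[9] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

[10] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," *J. Eur. Math. Soc.*, vol. 11, pp. 223–255, 2009.

[11] M. Malisoff, L. Rifford, and E. Sontag, "Global asymptotic controllability implies input-to-state stabilization," *SIAM J. Control Optim.*, vol. 42, pp. 2221–2238, 2004.

[12] J. P. Hespanha and A. S. Morse, "Stabilization of nonholonomic integrators via logic-based switching," *Automatica*, vol. 35, pp. 385–393, 1999.

[13] C. Prieur and A. Astolfi, "Robust stabilization of chained systems via hybrid control," *IEEE Trans. Autom. Control*, vol. 48, pp. 1768–1772, 2003.

[14] R. Ballaben, "Stabilization and avoidance for unmanned vehicles via hybrid control architectures," Ph.D. thesis, University of Trento, 2024/2025, Ch. 3.

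[15] J. Yu, S. M. LaValle, and D. Liberzon, "Rendezvous without coordinates," *IEEE Trans. Autom. Control*, vol. 57, pp. 421–434, 2012.

[16] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[17] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[18] H. Geiges, *An Introduction to Contact Topology*. Cambridge University Press, 2008.

[19] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.

[20] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, pp. 124–160, 1996.
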